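\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\NE}{NE}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\diam}{diam}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Sharp Rate of Welfare Separation Between\\
Pure Nash Equilibria of \(C^2\) Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nehzati showed that an arbitrarily small payoff perturbation removes all
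welfare ties between pure Nash equilibria of a \(C^2\) game. We determine how
much separation a perturbation of small \(C^2\) norm \(\eps\) can guarantee.
Consider \(n\geq2\) players with a common bounded, convex, open strategy set in
\(\R^d\) and payoffs of \(C^2\) norm at most one, and measure welfare
differences per unit of distance between equilibria. Up to constant factors,
the best guarantee is \(\eps^{2(n-1)d+1}\), and a random linear or cubic
perturbation provides it. In the other direction, for each small \(\eps\) we
construct a smooth game, strongly concave in own strategies, in which every
perturbation of norm at most \(\eps\) leaves two equilibria a fixed distance
apart with welfare difference \(O(\eps^{2(n-1)d+1})\). A single \(C^2\) game,
independent of \(\eps\), attains the rate per unit of distance up to a
logarithmic factor. The guarantee rests on a sharp count: a random linear
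perturbation of size \(\eps\) leaves \(O(\eps^{-(n-1)d})\) pure equilibria in
expectation. For solutions of the first-order conditions, the sharp separation
exponent is \(2nd+1\) instead.
\end{abstract}

\section{Intuition}\label{sec:intuition}

Take a game with \(n\geq2\) players, strategies in \(\R^d\), and payoffs bounded
in \(C^2\). Nehzati~\cite{nehzati} proves that almost every cubic perturbation
gives its pure equilibria pairwise distinct welfare. Someone who observes
welfare with finite precision also needs to know how far apart these values are.

Suppose the perturbation has size \(\eps\) and leaves \(M\) equilibria. There
are about \(M^2\) welfare differences, and a random perturbation spreads each
over a range of order \(\eps\), per unit of distance. The smallest should
therefore be at least of order
\[
\eps/M^2.
\]
We show that the worst case is \(M\approx\eps^{-(n-1)d}\), and that the
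resulting rate \(\eps^{2(n-1)d+1}\) cannot be improved
(Theorem~\ref{thm:rate}).

The count uses more than the first-order conditions. Marginal payoffs can
oscillate with amplitude and wavelength \(\eps\) in all \(nd\) coordinates, so
those conditions can have \(\eps^{-nd}\) solutions. At an equilibrium, however,
each player is at a global maximum. This makes a certain map almost everywhere
one-to-one on her best responses, and applying that fact to two players saves a
factor \(\eps^{-d}\).

One might still hope to beat the random perturbation. With the whole
infinite-dimensional space \(C^2\) available, why not space the \(M\) welfare
values evenly, at distance \(\eps/M\)? The obstruction works like a vernier
scale. Take two rulers of unit length with about \(J\) marks each, whose
spacings differ by a few multiples of \(J^{-2}\). Whenever they overlap
substantially, some mark of one lies within \(O(J^{-2})\) of a mark of the
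other. We build two distant clusters of equilibria whose welfare values form
nested rulers of this kind. A small perturbation can slide the rulers, but it
cannot equalize their spacings. Each factor \(J\) in the number of equilibria
thus brings two welfare values closer by a factor \(J^2\).

We know of no earlier rate for welfare separation in games with a continuum of
strategies. The theorem of~\cite{nehzati} is qualitative, as is the prevalence
of equilibrium finiteness proved by Anderson and Zame~\cite{az}. The closest
quantitative antecedent is Yomdin's quantitative Morse theorem~\cite{yomdin},
which separates the critical values of a single function by a small
perturbation, given bounds on at least three derivatives. Separating values by a
random linear term is a standard device, familiar from embedding
theorems~\cite{syc}, the isolation lemma~\cite{mvv}, and smoothed
analysis~\cite{bv}. Our count adapts Minty's parametrization of monotone
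graphs~\cite{minty} and the contact-set argument behind the
Alexandrov--Bakelman--Pucci estimate. Forcing a coincidence one scale at a time,
in a way that survives perturbation, is the idea behind stable intersections of
Cantor sets~\cite{my}. What we add is the equilibrium count and a construction
matching it against all \(C^2\)-small perturbations.

\section{Setup}\label{sec:setup}

Let \(n\geq2\) and \(d\geq1\), and let \(X\subset\R^d\) be nonempty, bounded,
convex, and open. Put
\[
N:=nd,\qquad m:=(n-1)d.
\]
We write \(|\cdot|\) for the Euclidean norm and \(|\cdot|_\infty\) for the
maximum norm. A game is an element of
\[
\U:=\{u\in C^2(X^n,\R)^n:\|u\|<\infty\},
\qquad
\|u\|:=\max_i\sup_{x}
\max\bigl\{|u_i(x)|,\,|Du_i(x)|,\,\|D^2u_i(x)\|_{\mathrm{op}}\bigr\}.
\]
Norms of functions of one variable are likewise maxima over derivatives.

Following~\cite{nehzati}, let \(\NE(u)\) denote the set of pure Nash equilibria,
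and set
\[
W(u,x):=\sum_{i=1}^nu_i(x),
\qquad
F(u,x):=\bigl(D_iu_i(x)\bigr)_{i=1}^n,
\]
where \(D_i\) is the gradient in \(x_i\). Define the \emph{welfare separation}
of \(u\) by
\begin{equation}\label{eq:sep}
\sep(u):=\inf\left\{\frac{|W(u,x)-W(u,y)|}{|x-y|}:
x,y\in\NE(u),\ x\neq y\right\},
\end{equation}
with \(\inf\emptyset=\infty\). Two equilibria whose welfare differs by at most
\(\delta\) are within distance \(\delta/\sep(u)\) of each other.
Remark~\ref{rem:distance} shows that no guarantee is possible without the
denominator.

The letters \(c,C\) denote positive constants that may change between
occurrences. They depend only on \(n,d,X\) unless we indicate otherwise.
Translating and dilating \(X\) changes norms and distances by bounded factors,
so in all constructions we assume \([-n,n]^d\subset X\).

We use two standard facts. The \emph{area formula}~\cite{eg} says that if
\(\Theta\) is a \(C^1\) map from an open subset of \(\R^N\) to \(\R^N\) and
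\(E\) is a Borel subset of its domain, then
\[
\int_E|\det D\Theta|=\int_{\R^N}\#\bigl(E\cap\Theta^{-1}(y)\bigr)\,dy,
\]
the last integrand being measurable. \emph{Fischer's inequality}~\cite{hj} says
that the determinant of a positive semidefinite block matrix is at most the
product of the determinants of its diagonal blocks.

\section{The rate of welfare separation}\label{sec:rate}

\subsection{Counting equilibria}

For \(a=(a_1,\ldots,a_n)\in\R^N\), let \(u^a\) be the game with payoffs
\(u_i(x)+a_i\cdot x_i\).

\begin{proposition}[Expected number of equilibria]\label{prop:count}
If \(\|u\|\leq1\), \(\eps>0\), and \(a\) is uniform on \([-\eps,\eps]^N\), then
\[
\mathbb E\,\#\NE(u^a)\leq C\eps^{-m}.
\]
\end{proposition}

\begin{proof}
Write \(F=F(u,\,\cdot\,)\) and \(F_i=D_iu_i\). Let \(E_i\) be the relatively
closed set of \(x\in X^n\) such that \(|F_i(x)|_\infty\leq\eps\) and
\[
u_i(t,x_{-i})\leq u_i(x)+F_i(x)\cdot(t-x_i)
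\qquad\text{for all }t\in X.
\]
Put \(E:=\bigcap_iE_i\). For \(|a|_\infty\leq\eps\), we have
\(\NE(u^a)=E\cap F^{-1}(-a)\). Define
\(\mathcal J_i:=\det(DF_i\,DF_i^{\mathsf T})^{1/2}\leq1\). We claim that
\begin{equation}\label{eq:one-player}
\int_{E_i}\mathcal J_i^2\leq C\eps^d.
\end{equation}
Fischer's inequality for \(DF\,DF^{\mathsf T}\) gives
\(|\det DF|\leq\prod_i\mathcal J_i\leq(\mathcal J_1^2+\mathcal J_2^2)/2\).
Granting \eqref{eq:one-player}, the area formula therefore yields
\[
\mathbb E\,\#\NE(u^a)=(2\eps)^{-N}\int_E|\det DF|\leq C\eps^{d-N}=C\eps^{-m}.
\]

To prove \eqref{eq:one-player}, write \(v=u_i\) and \((t,y)=(x_i,x_{-i})\), and
consider
\[
\Theta(t,y):=\bigl(D_tv(t,y),\ 2y+D_yv(t,y)\bigr)\in\R^d\times\R^m.
\]
For \(\xi\in\R^m\), define the bounded function
\[
v_\xi(t):=\inf_{y\in X^{n-1}}\bigl(v(t,y)+|y|^2-\xi\cdot y\bigr).
\]
The expression being minimized is strictly convex in \(y\). Suppose that
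\((t,y)\in E_i\) and \(\Theta(t,y)=(-b,\xi)\). Then \(y\) is its unique
minimizer, and for each \(t'\in X\),
\begin{align*}
v_\xi(t')+b\cdot t'
&\leq v(t',y)+b\cdot t'+|y|^2-\xi\cdot y\\
&\leq v(t,y)+b\cdot t+|y|^2-\xi\cdot y
=v_\xi(t)+b\cdot t.
\end{align*}
Thus \(t\) is a subgradient at \(b\) of the finite convex function
\(b'\mapsto\sup_{t'}(v_\xi(t')+b'\cdot t')\). For fixed \(\xi\), that function
is differentiable almost everywhere. At a point of differentiability \(t\) is
determined, and hence so is \(y\). By Fubini's theorem, almost every point has
at most one \(\Theta\)-preimage in \(E_i\). Since \(\Theta(E_i)\) lies in the
product of \([-\eps,\eps]^d\) and a fixed bounded set, the area formula gives
\begin{equation}\label{eq:theta}
\int_{E_i}|\det D\Theta|\leq C\eps^d.
\end{equation}

Now put \(A=-D^2_{tt}v\), \(B=D^2_{ty}v\), and \(Z=2I+D^2_{yy}v\). We have
\(I\preceq Z\preceq3I\). On \(E_i\), the second-order condition gives
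\(0\preceq A\preceq I\), so \(A\succeq A^2\). Taking a Schur complement,
\[
|\det D\Theta|
=\det Z\,\det\bigl(A+BZ^{-1}B^{\mathsf T}\bigr)
\geq3^{-d}\det\bigl(A^2+BB^{\mathsf T}\bigr)
=3^{-d}\mathcal J_i^2.
\]
Together with \eqref{eq:theta}, this proves \eqref{eq:one-player}.
\end{proof}

\subsection{Folds and the vernier}\label{sec:folds}

This subsection concerns systems of equations rather than games, and \(m\) may
be any positive integer. Constants depend only on \(m\). Let \(Q:=[-1,1]^m\)
and \(\one:=(1,\ldots,1)\). Lipschitz constants refer to \(|\cdot|_\infty\), and
\(\|q\|_{\Lip}\) is the larger of the supremum norm and the Lipschitz constant
of \(q\).

\begin{lemma}[Vernier]\label{lem:vernier}
Let \(J\geq40\), and let \(g_\pm\) be real functions on the intervals
\([t_\pm-J/4,\,t_\pm+J/4]\), with \(|g_+(t_+)-g_-(t_-)|\leq J/20\). Suppose that
all difference quotients of \(g_-\) lie in \([1-2/J,\,1]\), and all those of
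\(g_+\) lie in \([1+10/J,\,1+13/J]\). Then the respective intervals contain
integers \(j_\pm\) with
\[
|g_+(j_+)-g_-(j_-)|\leq20/J.
\]
\end{lemma}

\begin{proof}
If \(|t-t_-|\leq J/8\), then \(|g_-(t)-g_+(t_+)|<J/5\). Hence there is a unique
\(\psi(t)\) with \(g_+(\psi(t))=g_-(t)\), and \(|\psi(t)-t_+|\leq J/5\). The
difference quotients of \(\psi\) lie in \([1-15/J,\,1-5/J]\).

As \(j\) runs through the integers with \(|j-t_-|\leq J/8\), the number
\(j-\psi(j)\) increases by between \(5/J\) and \(15/J\) at each step. There are
at least \(J/4-2\geq J/5\) steps, so the total increase is at least one. For
some such integer \(j_-\), therefore, \(\psi(j_-)\) is within \(15/J\) of an
integer \(j_+\). This integer lies in the domain of \(g_+\), and
\(|g_+(j_+)-g_-(j_-)|\leq(1+13/J)\,15/J\leq20/J\).
\end{proof}

Fix a smooth \(1\)-periodic function \(\sigma\) with \(\sigma(t)=t\) for
\(|t|\leq1/3\). The \emph{fold} of multiplicity \(M\geq1\) and width \(w>0\) is
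\[
\varphi(t):=t+(1-1/M)\,w\,\sigma(Mt/w).
\]
It satisfies \(|\varphi'|\leq CM\), whatever the width. Its \emph{grid} is
\((w/M)\Z\). For a real number \(a\), called the \emph{anchor}, put
\(S(y):=a+(y-a)/M\). Direct substitution shows that
\begin{equation}\label{eq:branch}
\varphi(S(y))=y
\qquad\text{if \(a\) is on the grid and }|y-a|\leq w/3.
\end{equation}

Let \(\varphi_1,\ldots,\varphi_K\) be folds with multiplicities \(M_k\) and
widths \(w_k\), where \(w_{k+1}\leq w_k/2\). Let \(\varphi_k\) act on one
coordinate \(l_k\) of \(\R^m\) and fix the others. An anchor \(a_k\) defines a
map \(S_k\) acting on the same coordinate. Given a \((1/12)\)-Lipschitz map
\(h:\R^m\to\R^m\), let \(z^k\) be the fixed point of the contraction
\[
h_k:=S_k\circ\cdots\circ S_1\circ h,\qquad h_0:=h.
\]
Call \(a_k\) \emph{admissible} if \(|a_k-z^{k-1}_{l_k}|\leq w_k/4\).

\begin{lemma}[Successive folds]\label{lem:folds}
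In this situation:
\begin{enumerate}
\item[(i)] \(|z^k-z^{k-1}|_\infty\leq2\,|a_k-z^{k-1}_{l_k}|\).
\item[(ii)] If \(a_k,\ldots,a_{k'}\) are admissible, then
\(|z^{k'}-z^{k-1}|_\infty\leq w_k\).
\item[(iii)] If every anchor is admissible and on its grid, then
\(\varphi_1\circ\cdots\circ\varphi_K(z^K)=h(z^K)\).
\end{enumerate}
\end{lemma}

\begin{proof}
Since \(h_k(z^{k-1})=S_k(z^{k-1})\),
\[
|z^k-z^{k-1}|_\infty
\leq\tfrac1{12}|z^k-z^{k-1}|_\infty+|a_k-z^{k-1}_{l_k}|.
\]
This gives (i), and summing a geometric series gives (ii). For (iii), set
\(y^k:=h_k(z^K)\). By (ii), \(|y^{k-1}-z^{k-1}|_\infty\leq w_k/12\), so
\(|y^{k-1}_{l_k}-a_k|\leq w_k/3\). By \eqref{eq:branch},
\(\varphi_k(y^k)=y^{k-1}\). It remains to note that \(y^K=z^K\) and
\(y^0=h(z^K)\).
\end{proof}

Call \((f_l,V_l)_{l=1}^m\) a \emph{system} if these functions of one variable
are supported in \([-2,2]\) and satisfy \(\|f_l\|_{C^1}\leq1\) and
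\(\|V_l\|_{C^2}\leq1\). Write
\[
f(z):=\bigl(f_l(z_l)\bigr)_{l=1}^m,\qquad V(z):=\sum_{l=1}^mV_l(z_l).
\]

\begin{proposition}[Robust near ties]\label{prop:system}
For each sufficiently small \(\theta>0\), there is a smooth system with the
following property. Whenever \(q:Q\to\R^m\) and \(R:Q\to\R\) satisfy
\(\|q\|_{\Lip},\|R\|_{\Lip}\leq\theta\), the equation \(f(z)=q(z)\) has
solutions \(z_+,z_-\in Q\) with
\[
|z_+-z_-|_\infty\geq\tfrac12,
\qquad
|(V+R)(z_+)-(V+R)(z_-)|\leq C\theta^{2m+1}.
\]
\end{proposition}

\begin{proof}
Put \(\eta:=1/(1000m)\) and \(M_0:=2000m\), and let \(J\geq M_0^2\) be real. We
construct smooth functions with
\(\|f_l\|_{C^1},\|V_l\|_{C^2}\leq CJ^{2m}\) that give the conclusion with error
\(CJ^{-4m^2}\) whenever \(\|q\|_{\Lip},\|R\|_{\Lip}\leq\eta\). This suffices.
Indeed, multiply the functions by a fixed cutoff equal to one on \([-1,1]\),
divide them by \(C_0J^{2m}\) with \(C_0\) large enough to obtain a system, and
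choose \(J\) so that \(\theta=\eta/(C_0J^{2m})\). The error becomes
\(CJ^{-4m^2-2m}\leq C\theta^{2m+1}\).

\emph{The functions.} We use \(K:=m+2m^2\) folds. For \(1\leq k\leq m\), take
\[
l_k=k,\qquad M_k=M_0,\qquad w_k=M_0J^{-k}.
\]
The remaining folds act \(2m\) times on coordinate \(m\), then \(2m\) times on
coordinate \(m-1\), and so on down to coordinate \(1\). For these take
\[
M_k=J,\qquad w_k=\delta_kJ^{-l_k},
\qquad\text{where }
\delta_k:=\tfrac16\bigl(400/J^2\bigr)^{k-m-1}\quad(k>m).
\]
Then \(w_{k+1}\leq w_k/2\) throughout. The map
\(\varphi_1\circ\cdots\circ\varphi_K\) has the form
\(z\mapsto(\Phi_l(z_l))_l\), with \(|\Phi_l'|\leq CJ^{2m}\). Fix a smooth
function \(\chi\) equal to \(0\) on \((-\infty,-1/4]\) and to \(1\) on
\([1/4,\infty)\), and define
\[
f_l(t):=\sigma\bigl(\Phi_l(t)+\tfrac12\bigr),
\qquad
V_l(t):=\Bigl(1+\frac{13}{J}\chi(t)\Bigr)\sigma(J^lt).
\]
These functions obey the required bounds.

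Let \(q,R\) be given, and extend them to \(\R^m\) by composing with the
coordinatewise projection onto \(Q\). Set \(U:=V+R\). We apply
Lemma~\ref{lem:folds} twice, with \(h=q+\frac12\one\) and with
\(h=q-\frac12\one\), choosing separate anchors. Denote the resulting points by
\(z_+^k\) and \(z_-^k\). For admissible anchors,
\begin{equation}\label{eq:clusters}
\bigl|z_\pm^k\mp\tfrac12\one\bigr|_\infty\leq\eta+w_1\leq\tfrac14.
\end{equation}
If the anchors are also on their grids, Lemma~\ref{lem:folds}(iii) and the
periodicity of \(\sigma\) give \(f(z_\pm^K)=q(z_\pm^K)\). We therefore only need
to choose them so that \(U(z_+^K)\) is close to \(U(z_-^K)\).

\emph{The first \(m\) anchors.} These move both points into regions where \(V\)
is affine. For either sign and \(l=1,\ldots,m\), let \(a_l\) be a point of the
grid \(J^{-l}\Z\) nearest to \(z_l^{l-1}\). It is admissible, and
\(|z^l-z^{l-1}|_\infty\leq J^{-l}\) by Lemma~\ref{lem:folds}(i). Hence
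\[
|z_l^l-a_l|=\frac{|h_{l-1}(z^l)_l-a_l|}{M_0}
\leq\Bigl(\frac1{12}+\frac12\Bigr)\frac{J^{-l}}{M_0}
\leq\frac{J^{-l}}{M_0}.
\]
Later admissible anchors move the point by at most \(w_{l+1}\) in total. This is
at most \(J^{-l}/M_0\) for \(l<m\), and equals \(J^{-m}/6\) for \(l=m\). Thus,
for every \(l\) and all admissible later anchors,
\[
J^l|z_l^m-a_l|\leq2/M_0,
\qquad
J^l|z_l^k-a_l|\leq1/3\quad(k\geq m).
\]
Together with \eqref{eq:clusters}, this shows that at all such points
\(z=z_\pm^k\),
\begin{equation}\label{eq:affine}
V(z)=\kappa_\pm\sum_{l=1}^mJ^l(z_l-a_l),
\qquad\kappa_-:=1,\quad\kappa_+:=1+13/J.
\end{equation}
In particular, \(|U(z_\pm^m)|\leq4m/M_0+\eta\leq0.003\). The inequality
\begin{equation}\label{eq:induction}
|U(z_+^{k-1})-U(z_-^{k-1})|\leq\delta_k/20
\end{equation}
therefore holds for \(k=m+1\).

\emph{The remaining anchors.} Assume \eqref{eq:induction} for some
\(m<k\leq K\), and write \(l=l_k\). For either sign, let \(z(a)\) be the point
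\(z^k\) produced by an admissible real anchor \(a_k=a\). Note that
\(z(z_l^{k-1})=z^{k-1}\). If \(a<a+\Delta\) are both admissible, subtracting the
fixed-point equations gives
\[
z(a+\Delta)-z(a)
=(1-1/J)\,\Delta\,e_l+\Lambda\bigl(q(z(a+\Delta))-q(z(a))\bigr),
\]
where \(e_l\) is the \(l\)th basis vector and \(\Lambda\) is the linear part of
\(S_k\circ\cdots\circ S_1\). The matrix \(\Lambda\) is diagonal and positive.
Its entry \(\Lambda_r\) is at most \(1\) for \(r<l\), at most \(1/J\) for
\(r=l\), and at most \(J^{-2m}\) for \(r>l\). Consequently,
\[
|z(a+\Delta)-z(a)|_\infty\leq2\Delta,
\qquad
J^r\Lambda_r\leq J^{l-1}\quad\text{for every }r.
\]
Using \eqref{eq:affine} and \(\kappa_\pm\leq2\), we obtain
\[
\bigl|U(z(a+\Delta))-U(z(a))-\kappa_\pm(1-1/J)J^l\Delta\bigr|
\leq4m\eta J^{l-1}\Delta+2\eta\Delta
\leq J^{l-1}\Delta.
\]

For the two signs, define
\[
g_\pm(t):=\frac J{\delta_k}\,U\bigl(z(tw_k/J)\bigr),
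\qquad
t_\pm:=\frac{J}{w_k}\,(z_\pm^{k-1})_l.
\]
Admissible anchors correspond to \(|t-t_\pm|\leq J/4\), and grid points
correspond to integers. Because \(w_kJ^l=\delta_k\), the difference quotients of
\(g_\pm\) are within \(1/J\) of \(\kappa_\pm(1-1/J)\). They thus lie in the
intervals required by Lemma~\ref{lem:vernier}, whose remaining hypothesis is
\eqref{eq:induction}. That lemma supplies admissible grid anchors with
\[
|U(z_+^k)-U(z_-^k)|\leq20\,\delta_k/J^2=\delta_{k+1}/20.
\]
This completes the induction. The final error is
\(\delta_{K+1}/20\leq CJ^{-4m^2}\), and \eqref{eq:clusters} shows that
\(z_\pm^K\) lie in \(Q\) and are at least \(1/2\) apart.
\end{proof}

\subsection{Application to welfare separation}

Return to \(m=(n-1)d\). Every system can be realized by a game in which the last
player offsets the sum of the other strategies.

\begin{lemma}[Realization]\label{lem:realization}
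For every system there is a game \(u\) with \(\|u\|\leq C\) and
\(D_i^2u_i\preceq-I\), smooth if the system is smooth, with the following
property. For each \(p\in\U\) with \(\|p\|\leq1/2\), there are maps
\(q:Q\to\R^m\) and \(R:Q\to\R\), and a map \(x:Q\to X^n\) of the form
\(x(z)=(z,x_n(z))\), such that \(\|q\|_{\Lip},\|R\|_{\Lip}\leq C\|p\|\) and
\[
W(u+p,x(z))=V(z)+R(z),
\qquad
f(z)=q(z)\ \Longrightarrow\ x(z)\in\NE(u+p).
\]
\end{lemma}

\begin{proof}
Write \(z=(x_1,\ldots,x_{n-1})\) and \(s=x_1+\cdots+x_n\). For \(i<n\), let
\(G_i(x_i)\) be the sum of \(\int_0^{z_l}f_l\) over the \(d\) coordinates \(l\)
controlled by player \(i\). Define
\begin{equation}\label{eq:game}
u_i:=G_i(x_i)-|s|^2\quad(i<n),
\qquad
u_n:=V(z)-\sum_{i<n}G_i(x_i)-|s|^2.
\end{equation}
The norm bound is clear, and \(D_i^2u_i\preceq-I\) because \(|f_l'|\leq1\). Each
payoff of \(u+p\) is concave in the player's own strategy, so every zero of
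\(F(u+p,\,\cdot\,)\) is an equilibrium.

For \(z\in Q\), the first-order condition of player \(n\) reads
\[
s=\tfrac12D_np_n\Bigl(z,\ s-\sum_{i<n}x_i\Bigr).
\]
Since \([-n,n]^d\subset X\), the right side is a contraction of the ball
\(|s|\leq1\). Its fixed point satisfies \(\|s(\cdot)\|_{\Lip}\leq C\|p\|\). Set
\(x_n(z):=s(z)-\sum_{i<n}x_i\) and
\[
q(z):=\bigl(2s(z)-D_ip_i(x(z))\bigr)_{i<n},
\qquad
R(z):=\sum_{i=1}^np_i(x(z))-n|s(z)|^2.
\]
Both maps have the stated bound. Welfare at \(x(z)\) is \(V(z)+R(z)\), and the
first-order conditions of the other players are \(f(z)=q(z)\).
\end{proof}

\begin{theorem}[Sharp rate of welfare separation]\label{thm:rate}
Let \(n\geq2\), let \(X\subset\R^d\) be nonempty, bounded, convex, and open, and
put \(m=(n-1)d\). The following hold for all sufficiently small \(\eps>0\).
\begin{enumerate}
\item[(a)] Let \(P\subset\U\) be a finite-dimensional subspace containing all
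linear games. If \(\|u\|\leq1\) and \(p\) is uniform on
\(\{p\in P:\|p\|\leq\eps\}\), then
\[
\Pr\bigl[\sep(u+p)<\tau\eps^{2m+1}\bigr]\leq C_P\sqrt\tau
\qquad\text{for all }\tau>0,
\]
where \(C_P\) depends only on \(n,d,X,P\).
\item[(b)] There is a smooth game \(u\) with \(\|u\|\leq1\) and
\(D_i^2u_i\preceq-cI\) such that, for every \(p\in\U\) with \(\|p\|\leq\eps\),
some \(x,y\in\NE(u+p)\) satisfy
\[
|x-y|\geq c,
\qquad
|W(u+p,x)-W(u+p,y)|\leq C\eps^{2m+1}.
\]
\end{enumerate}
In particular,
\begin{equation}\label{eq:minimax}
c\,\eps^{2(n-1)d+1}
\leq\inf_{\|u\|\leq1}\ \sup_{\|p\|\leq\eps}\ \sep(u+p)
\leq C\,\eps^{2(n-1)d+1}.
\end{equation}
\end{theorem}

\begin{proof}
The event in (a) is the projection of a \(\sigma\)-compact set of triples
\((p,x,y)\), so it is measurable. First consider the perturbations
\begin{equation}\label{eq:linear}
p_i^{a,b}(x):=a_i\cdot x_i+b_{i+1}\cdot x_{i+1},
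\end{equation}
with indices modulo \(n\) and with \(a,b\) independent and uniform on
\([-\eps,\eps]^N\). The equilibrium set is \(\NE(u^a)\), whatever \(b\) is, and
welfare is \(W(u^a,x)+b\cdot x\).

Condition on \(a\). The number \(M:=\#\NE(u^a)\) is almost surely finite by
Proposition~\ref{prop:count}. For distinct equilibria \(x,y\), the unit vector
\((x-y)/|x-y|\) has a coordinate of absolute value at least \(N^{-1/2}\). The
quotient in \eqref{eq:sep} for this pair is therefore less than \(t\) with
probability at most \(\sqrt N\,t/\eps\). A union bound and the inequality
\(\min\{1,r\}\leq\sqrt r\) give
\begin{equation}\label{eq:union}
\Pr\bigl[\sep(u+p^{a,b})<t\bigr]
\leq\mathbb E\min\bigl\{1,\sqrt N\,M^2t/\eps\bigr\}
\leq N^{1/4}\sqrt{t/\eps}\ \mathbb EM.
\end{equation}
For \(t=\tau\eps^{2m+1}\), Proposition~\ref{prop:count} bounds this by
\(C\sqrt\tau\).

For general \(P\), choose a complement \(P'\) of the subspace \eqref{eq:linear}.
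For some constant \(B=B(P)\), the \(\eps\)-ball of \(P\) lies in the product of
\([-B\eps,B\eps]^{2N}\) and the \(B\eps\)-ball of \(P'\). It fills a fraction of
that product independent of \(\eps\). So it suffices to treat the uniform
distribution on the product. Condition on \(p'\in P'\) and apply the preceding
bound to \((u+p')/(1+B)\). This proves (a).

For (b), apply Lemma~\ref{lem:realization} to the system of
Proposition~\ref{prop:system} with \(\theta=C_2\eps\). Divide the resulting game
by a constant \(C_1\) so that its norm is at most one. Perturbing the divided
game by \(p\) amounts to perturbing the original by \(C_1p\). If \(C_2\) is
large enough, the corresponding \(q\) and \(R\) have norm at most \(\theta\).
The profiles \(x(z_+)\) and \(x(z_-)\) are the required equilibria.

Finally, (b) gives the upper bound in \eqref{eq:minimax}. The lower bound
follows from (a), with \(P\) the space of linear games and \(\tau\) a small
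constant.
\end{proof}

Part (a) covers the cubic probe of~\cite{nehzati}. In the worst case, then, a
random element of that probe performs within a constant factor of the best
\(C^2\) perturbation chosen with full knowledge of the game, with probability as
close to one as desired.

\begin{remark}[The count is sharp]
Take \(V=0\) and \(f_l(t)=c_0L^{-1}\sigma(Lt)\) on \([-1,1]\), with \(c_0\) a
small constant and \(L\) large. If \(\|q\|_{\Lip}\leq c_0/(3L)\), each
\(a\in L^{-1}\Z^m\cap[-\frac12,\frac12]^m\) gives a different solution of
\(f=q\), namely the fixed point of \(z\mapsto a+q(z)/c_0\). With \(L=c/\eps\),
Lemma~\ref{lem:realization} yields a game of norm at most one that keeps at least
\(c\eps^{-m}\) equilibria under every perturbation of norm at most \(\eps\).
\end{remark}

\begin{remark}[Distance cannot be omitted]\label{rem:distance}
Let \(\varphi\) be a fold of multiplicity \(8\) and small width \(w\). Take
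\(V=0\) and, on \([-1,1]\), let \(f_1=c_0\varphi\) and \(f_l(t)=c_0t\) for
\(l>1\). For a small constant \(c_0\), independent of \(w\), these extend to a
system. Lemma~\ref{lem:folds} with \(h=q/c_0\) has at least two admissible grid
anchors. Each gives a solution whose first coordinate is within \(w/24\) of the
anchor, so the solutions are distinct, and they are at most \(w\) apart. By
Lemma~\ref{lem:realization}, there is a game of norm at most one in which every
perturbation of norm at most \(c\) leaves two distinct equilibria with welfare
difference at most \(Cw\). Since \(w\) is arbitrary, the middle expression in
\eqref{eq:minimax} would be zero if \eqref{eq:sep} had no denominator.
\end{remark}

\begin{remark}[Scope]
Both games and perturbations are measured in \(C^2\), and only pure equilibria
are considered. The games in Theorem~\ref{thm:rate}(b) are smooth, but their
higher derivatives grow as \(\eps\to0\). We do not determine the rate for
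classes with bounded higher derivatives.
\end{remark}

\section{Generalizations}\label{sec:generalizations}

\subsection{Weighted welfare}

\begin{corollary}[Weighted welfare]
Let \(\lambda\in\R^n\) have at least two nonzero entries. Then
Theorem~\ref{thm:rate} holds with \(W\) replaced by \(\sum_i\lambda_iu_i\), and
with constants that also depend on \(\lambda\).
\end{corollary}

\begin{proof}
For each \(j\), choose \(i(j)\neq j\) with \(\lambda_{i(j)}\neq0\). In
\eqref{eq:linear}, replace the terms involving \(b\) by a payment
\(b_j\cdot x_j/\lambda_{i(j)}\) to player \(i(j)\), for each \(j\). Equilibria
again do not depend on \(b\), and weighted welfare gains \(b\cdot x\). The proof
of (a) is otherwise unchanged.

For (b), number the players so that \(\lambda_n\neq0\), and replace \(u_n\) in
\eqref{eq:game} by
\(\lambda_n^{-1}\bigl(V-\sum_{i<n}\lambda_iG_i\bigr)-|s|^2\). Then
Lemma~\ref{lem:realization} holds with
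\(R(z)=\sum_i\lambda_i\bigl(p_i(x(z))-|s(z)|^2\bigr)\).
\end{proof}

\subsection{Equilibrium candidates}

The argument of~\cite{nehzati} separates all solutions of the first-order
conditions, whether or not they are equilibria. That stronger conclusion has a
strictly worse rate. Define \(\sep_F(u)\) as in \eqref{eq:sep}, with the zero
set of \(F(u,\,\cdot\,)\) in place of \(\NE(u)\).

\begin{proposition}[Rate for first-order conditions]
For all sufficiently small \(\eps>0\),
\[
c\,\eps^{2nd+1}
\leq\inf_{\|u\|\leq1}\ \sup_{\|p\|\leq\eps}\ \sep_F(u+p)
\leq C\,\eps^{2nd+1}.
\]
\end{proposition}

\begin{proof}
Since \(|\det DF|\leq1\), the area formula bounds the expected number of zeros
of \(F(u^a,\,\cdot\,)\) by \(C\eps^{-N}\). Using this number in
\eqref{eq:union} gives the lower bound.

For the upper bound, apply Proposition~\ref{prop:system} in dimension \(N\),
with \(z=x\) and \(\theta=C\eps\). Define \(G_i\) as before, now for all
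players, and let \(H_i(x_i)\) be the sum of \(V_l(z_l)\) over the coordinates of
player \(i\). Put
\[
u_i:=G_i(x_i)-G_{i+1}(x_{i+1})+H_{i+1}(x_{i+1}),
\]
with indices modulo \(n\). Then \(F(u,\,\cdot\,)=f\) and \(W(u,\,\cdot\,)=V\).
Take \(q=-F(p,\,\cdot\,)\) and \(R=W(p,\,\cdot\,)\), and normalize the game as
in the proof of Theorem~\ref{thm:rate}(b).
\end{proof}

Appendix~\ref{app:maximizer} treats the weaker task of separating only the
highest welfare value from those of distant equilibria.

\section{Small augmentation of a fixed game}\label{sec:augmentation}

The augmentation result of~\cite{nehzati} fixes a base game and lets the
perturbation shrink. The game in Theorem~\ref{thm:rate}(b) depends on \(\eps\),
but removing this dependence does not change the exponent.

\begin{corollary}[One game for all perturbation sizes]\label{cor:fixed}
There is a game \(u\in\U\) with \(\|u\|\leq1\) and \(D_i^2u_i\preceq-cI\) such
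that, for all sufficiently small \(\eps>0\),
\[
c\,\eps^{2m+1}
\leq\sup_{\|p\|\leq\eps}\sep(u+p)
\leq C\bigl(\eps\log^5(1/\eps)\bigr)^{2m+1}.
\]
\end{corollary}

\begin{proof}
The lower bound holds for every game of norm at most one. For the upper bound,
fix a large \(j_0\). For \(j\geq j_0\), let \((f_l^j,V_l^j)_l\) be the system of
Proposition~\ref{prop:system} with \(\theta=2^{-j}\). Choose centers \(t_j\) so
that the intervals \([t_j-2j^{-2},\,t_j+2j^{-2}]\) are disjoint and lie in
\([-1,1]\). Define
\[
f_l(t):=\sum_{j\geq j_0}j^{-3}f_l^j\bigl(j^2(t-t_j)\bigr),
\qquad
V_l(t):=\sum_{j\geq j_0}j^{-5}V_l^j\bigl(j^2(t-t_j)\bigr).
\]
The terms of each series have disjoint supports. The \(j\)th terms have norm at
most \(1/j\), in \(C^1\) and \(C^2\) respectively. Both series therefore
converge in those norms and define a system. Let \(u\) be the game given by
Lemma~\ref{lem:realization}. Dividing it by a constant at the end affects only
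the constants.

Let \(\|p\|\leq\eps\), with associated maps \(q,R\). For \(\zeta\in Q\), put
\(z=t_j\one+j^{-2}\zeta\). Then \(f(z)=q(z)\) is equivalent to
\(f^j(\zeta)=j^3q(z)\), and
\[
(V+R)(z)=j^{-5}\bigl(V^j(\zeta)+j^5R(z)\bigr).
\]
As functions of \(\zeta\), both \(j^3q\) and \(j^5R\) have norm at most
\(C_3j^5\eps\), for a constant \(C_3\). Take the largest \(j\) with
\(C_3j^5\eps\leq2^{-j}\). For small \(\eps\), we have
\(j_0\leq j\leq C\log(1/\eps)\) and \(2^{-j}\leq Cj^5\eps\).
Proposition~\ref{prop:system} now gives two equilibria at distance at least
\(j^{-2}/2\) whose welfare differs by at most \(Cj^{-5}2^{-j(2m+1)}\). Hence
\(\sep(u+p)\leq C(j^5\eps)^{2m+1}\).
\end{proof}

Thus no choice of augmenting space inside \(\U\), of finite or infinite
dimension, improves the exponent for this base game.

\appendix
\section{The welfare maximizer}\label{app:maximizer}

Nehzati also deduces that a welfare-maximizing equilibrium is typically unique.
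Between distant equilibria, this consequence holds with a margin linear in
\(\eps\), for any number of players. The proof is a continuous version of the
isolation argument of~\cite{mvv,bv}, and we include it for comparison.

\begin{proposition}[Linear margin at the top]
Let \(u\in\U\) and \(\eps,\delta,\rho>0\), and let \(p=p^{a,b}\) be the random
perturbation \eqref{eq:linear}. Outside an event of probability at most
\(C\delta/(\eps\rho^2)\), any two equilibria of \(u+p\) whose welfare is within
\(\delta\) of the supremum over \(\NE(u+p)\) are less than \(\rho\) apart.
\end{proposition}

\begin{proof}
Condition on \(a\), and assume that \(\NE(u^a)\) is nonempty. Two profiles at
distance at least \(\rho\) differ by at least \(\rho':=\rho/\sqrt N\) in some
scalar coordinate \(l\). Fix \(l\) and the other coordinates of \(b\). Let
\(g(t)\) be the supremum of equilibrium welfare when the \(l\)th coordinate of
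\(b\) equals \(t\). The function \(g\) is convex, and its slopes lie in an
interval of length \(\diam X\).

Suppose that, at \(t\), two equilibria within \(\delta\) of the supremum differ
by at least \(\rho'\) in coordinate \(l\). With \(s:=4\delta/\rho'\),
\[
g(t+s)+g(t-s)-2g(t)\geq s\rho'-2\delta=2\delta.
\]
The left side is always nonnegative, and its integral over \(t\in\R\) is at most
\(s^2\diam X\). The inequality thus holds on a set of length at most
\(8N\delta\diam X/\rho^2\). Divide by \(2\eps\) and sum over \(l\).
\end{proof}

\end{document}
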